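\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{bm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\di}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Gau}{\mathcal G}
\newcommand{\gaps}{\bm\Delta}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{On the regret of the Hedge algorithm on every stochastic instance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
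  We determine the pseudo-regret of Hedge with decreasing learning rate on i.i.d.\ losses, under arbitrary dependence between the $M$ experts.
  Mourtada and Ga\"iffas bounded it by $(4\log M+25)/\Delta$, where $\Delta$ is the sub-optimality gap, and their upper and lower bounds on a given instance differ by a factor of order $\log^3 M$.
  We give a formula, involving only the mean and the covariance of the losses, whose additive error is $O(\log M\log\log M)$ for every distribution and every horizon.
  This error does not grow as the gaps vanish, and its order is optimal.
  When the best expert is unique, we also identify the eventual regret on every instance up to a constant factor, as an explicit sum involving the gaps and localized Gaussian widths.
  As a consequence, for small gaps and many experts the leading constant $4$ can be replaced by $9/16$, and by nothing smaller.
\end{abstract}

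\section{Introduction}

In prediction with expert advice \citep{freund1997,cesa2006}, a learner repeatedly spreads its weight over $M$ experts and tries to lose little more than the best of them.
The basic strategy is the Hedge algorithm.
With the learning rate $\eta_t\propto\sqrt{(\log M)/t}$ it is known as \emph{Decreasing Hedge}, and its regret after $T$ rounds is $O(\sqrt{T\log M})$ on all bounded loss sequences.

\citet{mourtada2019} proved that the same algorithm has bounded pseudo-regret $\Reg_T$ when the loss vectors are i.i.d.\ and one expert is better than all others by $\Delta>0$ in expectation.
For $\eta_t=2\sqrt{(\log M)/t}$ and $M\geq3$, their main theorem and their instance-wise lower bound read
\begin{equation}
  \label{eq:known}
  \frac{c}{(\log M)^2\Delta}\leq\Reg_T\leq\frac{4\log M+25}{\Delta},
\end{equation}
where $c>0$ is a numerical constant and the left inequality requires $T\geq1/(4\Delta^2)$.
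The right-hand side has the minimax order among instances with gap $\Delta$.
On a given instance, however, \eqref{eq:known} leaves a factor $\log^3M$ undetermined, and it does not say which features of the distribution are responsible for it.

\paragraph{Our contribution.}

We replace~\eqref{eq:known} by estimates that are tight on every instance.
Let $0=\Delta_1\leq\Delta_2\leq\dots\leq\Delta_M$ be the gaps, and let $G$ be a centered Gaussian vector with the covariance of the excess losses.
Theorem~\ref{thm:formula} expresses $\Reg_T$ as an integral of expected soft maxima of $G$, up to an additive $O(\log M\log\log M)$.
It holds at all horizons and allows ties and degenerate covariances.
Proposition~\ref{prop:sharp} shows that the factor $\log\log M$ is needed.
Theorem~\ref{thm:order} shows that, if the best expert is unique, then
\begin{equation*}
  \sup_{T}\Reg_T\asymp\sum_{k=2}^M\frac1{\Delta_k}\Big(w_k-w_{k-1}+\frac{\log k}{k\log M}\Big),
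  \qquad w_k=\E\Big[\big(\max_{i\leq k}G_i\big)^2\Big].
\end{equation*}
Hence no horizon-free bound for this algorithm can beat this sum by more than a constant factor, on any instance.
The sum is always $O((\log M)/\Delta)$, and it can be smaller by a factor $\log^2M$.
Its order is not determined by the gaps, nor even by the marginal laws of the losses.

\paragraph{Related work.}

Later analyses of Decreasing Hedge have mostly weakened the stochastic assumption.
\citet{amir2020} and \citet{ito2021} allow corrupted losses, and \citet{bilodeau2023} study semi-adversarial environments.
For i.i.d.\ losses with a unique best expert, their bounds reduce to the order $(\log M)/\Delta$.
Finer upper bounds are known for other algorithms, in terms of the individual gaps \citep{negrea2021} or of a Bernstein condition \citep{koolen2016}.
There are also exact pathwise decompositions of the regret of Hedge \citep{derooij2014,balsubramani2026}, whose terms depend on the trajectory of the algorithm.
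Our argument starts from a decomposition of this kind and evaluates its expectation.
Gaussian limits of regret have been studied for bandits, with a fixed number of arms and gaps of order $T^{-1/2}$ \citep{kuang2024}; the approximation given here is non-asymptotic.

Several of our tools are classical.
Lindeberg's method was applied to log-partition functions by \citet{chatterjee2005a}, and combined with the stability of exponential weights under small perturbations by \citet{cck2013}.
Controlling a third derivative by the second is the self-concordance idea of \citet{bach2010}.
For the representation of Hedge through Gumbel perturbations, see \citet{abernethy2014}.

\paragraph{Outline.}

Section~\ref{sec:setting} fixes the notation.
Section~\ref{sec:results} states the two theorems and their consequences, and Section~\ref{sec:limits} the optimality of the error term.
After the concluding remarks of Section~\ref{sec:conclusion}, all proofs are gathered in Section~\ref{sec:proofs}.

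\section{The expert problem and the Hedge algorithm}
\label{sec:setting}

Let $M\geq2$.
An \emph{instance} is a sequence of i.i.d.\ loss vectors $\bm\ell_t=(\ell_{i,t})_{1\leq i\leq M}\in[0,1]^M$, $t\geq1$.
Nothing is assumed about the joint law of the coordinates.
With $L_{i,t}=\sum_{s\leq t}\ell_{i,s}$ and a constant $c_0>0$, Decreasing Hedge plays at round $t$ the weights
\begin{equation*}
  v_{i,t}=\frac{e^{-\eta_tL_{i,t-1}}}{\sum_{j=1}^Me^{-\eta_tL_{j,t-1}}},
  \qquad \eta_t=\frac{\lambda}{\sqrt t},\qquad\lambda=c_0\sqrt{\log M}.
\end{equation*}
We label the experts by increasing expected loss.
The gaps $\Delta_i=\E[\ell_{i,t}-\ell_{1,t}]$ form a vector $\gaps$, and we write $\Delta=\Delta_2\geq0$.
The pseudo-regret is
\begin{equation*}
  \Reg_T=\E\sum_{t=1}^T\big(\langle\bm v_t,\bm\ell_t\rangle-\ell_{1,t}\big)=\sum_{t=1}^Tr_t,
  \qquad r_t=\E\langle\bm v_t,\gaps\rangle\in[0,1].
\end{equation*}
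It is nondecreasing in $T$, and we call its limit $\Reg_\infty$ the \emph{eventual regret}.

Let $G\in\R^M$ be a centered Gaussian vector with the same covariance as $(\ell_{1,t}-\ell_{i,t})_{1\leq i\leq M}$.
In particular, $G_1=0$ and $\Var(G_i)\leq1$.
Define
\begin{equation}
  \label{eq:def}
  \psi(u)=\frac1\lambda\,\E\log\sum_{i=1}^Me^{\lambda(G_i-u\Delta_i)},
  \qquad
  \Gau_T=2\int_0^{\sqrt T}\big(\psi(u)-\psi(\sqrt T)\big)\,\di u .
\end{equation}
An integration by parts gives $\Gau_T=\int_0^T-\psi'(\sqrt t)\,\di t$, and $-\psi'(u)\in[0,1]$ is the expected gap under weights proportional to $e^{\lambda(G_i-u\Delta_i)}$.
Thus $\Gau_T$ is the pseudo-regret of Hedge in continuous time against Brownian losses.
If $\Delta>0$, then $\psi$ decays exponentially and $\Gau_T$ increases to $\Gau_\infty=2\int_0^\infty\psi$.

Throughout, $C$ denotes a positive constant that depends only on $c_0$ and may change from line to line.
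The same convention applies to the constants in $O(\cdot)$ and $\asymp$.

\section{Regret of Decreasing Hedge on arbitrary stochastic instances}
\label{sec:results}

\subsection{A formula valid at every horizon}

\begin{theorem}
  \label{thm:formula}
  For every $M\geq2$, every instance and every $T\geq1$,
  \begin{equation*}
    |\Reg_T-\Gau_T|\leq C\,(\log M)\,\log\Big(2+\min\Big\{\log M,\frac1\Delta\Big\}\Big),
  \end{equation*}
  with the convention $1/0=\infty$.
\end{theorem}

The proof is in Section~\ref{sec:proof-formula}.
The regret itself can be as large as $(\log M)/\Delta$ or $\sqrt{T\log M}$, while the error stays bounded as $\Delta\to0$ and $T\to\infty$.
In particular, two instances with the same mean and covariance have the same pseudo-regret up to $O(\log M\log\log M)$, at all times.

\paragraph{Idea of the proof.}

Let $\Phi_t=\eta_t^{-1}\E\log\sum_ie^{\eta_t(L_{1,t}-L_{i,t})}$.
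This potential changes for two reasons: a new loss vector arrives, and the learning rate decreases.
We evaluate the first change by the trapezoidal rule.
One endpoint gives $-r_t$.
By exchangeability, the other gives $\Phi_t/t$ minus an entropy term.
Because $\eta_t\propto t^{-1/2}$, the second change cancels this entropy term, so that
\begin{equation*}
  r_t\approx\Phi_t/t-2(\Phi_t-\Phi_{t-1}).
\end{equation*}
We then replace $\Phi_t$ by its Gaussian counterpart $\sqrt t\,\psi(\sqrt t)$.
This replacement and the trapezoidal rule each cost $O((\log M)/t)$ at round $t$, which is not summable.
However, the leading parts of the two errors are the same third cumulant with opposite signs.
The cancellation takes effect after $\log^3M$ rounds, which explains the factor $\log\log M$.

\subsection{The order of the eventual regret}

The eventual regret may be as small as $O(\log M)$, so its order does not follow from Theorem~\ref{thm:formula} alone.
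The next result covers all cases and makes the dependence on the instance explicit.

\begin{theorem}
  \label{thm:order}
  Consider any instance with $\Delta>0$.
  Let $w_k=\E[(\max_{i\leq k}G_i)^2]$, so that $0=w_1\leq\dots\leq w_M$, and
  \begin{equation}
    \label{eq:Gamma}
    \Gamma=\sum_{k=2}^M\frac{w_k-w_{k-1}}{\Delta_k}+\frac1{\log M}\sum_{k=2}^M\frac{\log k}{k\,\Delta_k}.
  \end{equation}
  Then $\Reg_T\leq C\,\Gamma$ for every $T\geq1$, and $\Reg_T\geq\Gamma/C$ for every $T\geq C(\log M)/\Delta^2$.
  Moreover, $\Reg_\infty\asymp\Gau_\infty\asymp\Gamma$.
\end{theorem}

The proof is in Section~\ref{sec:proof-order}.
The first sum in~\eqref{eq:Gamma} is the cost of noise: an expert is charged only for what it adds to the squared Gaussian width of the better experts.
The second sum is the cost of the small learning rate, and it is paid even on deterministic losses.

Let $\sigma^2=\Var(\ell_{2,t}-\ell_{1,t})$.
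Since $w_2=\sigma^2/2$ and $w_M=O(\log M)$,
\begin{equation}
  \label{eq:Gamma-range}
  \frac1{2\Delta}\Big(\sigma^2+\frac{\log2}{\log M}\Big)\leq\Gamma\leq\frac{C\log M}{\Delta}.
\end{equation}
Theorem~\ref{thm:order} therefore contains the upper bound in~\eqref{eq:known}, up to a constant.
It also improves the lower bound by a factor $\log M$, at the price of a horizon longer by the same factor.

\begin{example}[Same gaps, different regrets]
  \label{ex:three}
  Let $2\leq K\leq M-1$ and $0<\Delta\leq\frac12$.
  Expert $1$ has constant loss $\frac12-\Delta$, the next $K$ experts have expected loss $\frac12$, and the others have constant loss $1$.
  If $\Delta\leq(\log M)^{-2}$, Theorem~\ref{thm:order} gives
  \begin{equation*}
    \Delta\,\Reg_\infty\asymp
    \begin{cases}
      (\log K)^2/\log M&\text{if the $K$ losses are constant,}\\
      1+(\log K)^2/\log M&\text{if they are all equal to one Bernoulli variable,}\\
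      \log K&\text{if they are independent Bernoulli variables.}
    \end{cases}
  \end{equation*}
  Both extreme orders, $1/(\Delta\log M)$ and $(\log M)/\Delta$, occur.
  The last two instances have the same marginals, yet their regrets differ by a factor of order $\sqrt{\log M}$ when $\log K\asymp\sqrt{\log M}$.
\end{example}

\subsection{Leading constant and comparison of instances}

Theorem~\ref{thm:formula} loses no multiplicative factor, so it yields the best leading constant in~\eqref{eq:known}.

\begin{corollary}
  \label{cor:constant}
  Let $c_0=2$.
  On every instance with $\Delta>0$ and for every $T\geq1$,
  \begin{equation*}
    \Reg_T\leq\frac{\frac9{16}\log M+4}{\Delta}+C(\log M)\log\Big(2+\frac1\Delta\Big).
  \end{equation*}
  The supremum of $\Reg_\infty$ over instances with $M$ experts and gap $\Delta$ equals $(\frac9{16}+o(1))(\log M)/\Delta$ as $M\to\infty$ and $\Delta\to0$, at arbitrary relative speeds.
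\end{corollary}

It also shows that, up to its error term, less noise and a larger learning rate can only help in the long run.

\begin{corollary}
  \label{cor:compare}
  Let $(\bm\ell_t)$ and $(\bm\ell'_t)$ be instances with the same gaps and $\Delta>0$, such that $\Var(\ell_{i,t}-\ell_{j,t})\leq\Var(\ell'_{i,t}-\ell'_{j,t})$ for all $i,j$.
  Run Decreasing Hedge on them with constants $c_0\geq c_0'$ respectively.
  Then $\Reg_\infty\leq\Reg'_\infty+C'(\log M)\log(2+\log M)$, where $C'$ depends only on $c_0$ and $c_0'$.
\end{corollary}

Both corollaries are proved in Section~\ref{sec:proof-cor}.

\section{Limitations of the Gaussian formula}
\label{sec:limits}

One might expect the error in Theorem~\ref{thm:formula} to be $O(\log M)$.
This is false.

\begin{proposition}
  \label{prop:sharp}
  Let $c_0=2$.
  For every sufficiently large $M$, there are an instance and a horizon $T$ such that
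  \begin{equation*}
    \Reg_T\leq C\log M\qquad\text{and}\qquad\Gau_T\geq\frac1C\log M\log\log M .
  \end{equation*}
\end{proposition}

In the construction (Section~\ref{sec:proof-sharp}), a block of optimal experts has skewed losses.
The skewness keeps this block ahead of about $\log\log M$ blocks of suboptimal experts.
In the Gaussian model this advantage disappears, and each suboptimal block leads in turn, at a cost of order $\log M$.
The example also shows that the relation $\Reg_\infty\asymp\Gau_\infty$ does not extend to all finite horizons.

\section{Conclusion}
\label{sec:conclusion}

On i.i.d.\ losses, the pseudo-regret of Decreasing Hedge is determined by the first two moments of the loss vector.
This holds up to an additive term of optimal order at every horizon, and up to a constant factor in the long run.
These results describe one algorithm: adaptive algorithms can do better, for instance when the second sum in~\eqref{eq:Gamma} dominates.
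We have not computed the constants $C$, so Corollary~\ref{cor:constant} improves on~\eqref{eq:known} numerically only for small enough $\Delta$.

\paragraph{A link with random walks.}

For a real random walk $(S_t)$ started at $0$ with negative drift, the formula of \citet{spitzer1956} gives $\E\sup_tS_t=\sum_{t\geq1}\E[\max(0,S_t)]/t$.
The relation $\Reg_\infty\approx\sum_t\Phi_t/t$ behind our proofs has the same form, with the positive part replaced by a soft maximum of $M$ dependent walks.

\section{Proofs}
\label{sec:proofs}

Write $m=\log M$.
Since $m\geq\log2$ and $\lambda\asymp\sqrt m$, lower powers of $m$ or $\lambda$ can be absorbed in higher ones.
The norm $\|\cdot\|$ is the supremum norm on $\R^M$.
Set
\begin{equation*}
  X_t=(\ell_{1,t}-\ell_{i,t})_{i\leq M},\qquad S_t=\sum_{s\leq t}X_s,\qquad\xi_t=X_t+\gaps,\qquad Z_t=\frac1{\sqrt t}\sum_{s\leq t}\xi_s .
\end{equation*}
Then $\|X_t\|\leq1$, and $\xi_t$ is centered with $\|\xi_t\|\leq2$.
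Let $\Lambda(x)=\log\sum_ie^{x_i}$ and $p=\nabla\Lambda$, so that $\bm v_t=p(\eta_tS_{t-1})$.
With $H$ the Shannon entropy, we have
\begin{equation}
  \label{eq:entropy}
  \Lambda(x)=\langle p(x),x\rangle+H(p(x)),\qquad 0\leq H\leq m.
\end{equation}
Finally, let $\theta_t=1/\eta_t$ and
\begin{equation*}
  \Phi_t=\theta_t\,\E\Lambda(\eta_tS_t),\qquad\wt\Phi_t=\theta_{t+1}\,\E\Lambda(\eta_{t+1}S_t),\qquad\Psi(t)=\sqrt t\,\psi(\sqrt t).
\end{equation*}
These are nonnegative, because the first coordinates of $S_t$, $G$ and $\gaps$ vanish.
As $\eta_tS_t=\lambda(Z_t-\sqrt t\gaps)$, one obtains $\Psi(t)$ from $\Phi_t$ by replacing $Z_t$ with $G$.

We can write $G_i=g_1-g_i$, where $g$ is centered Gaussian with the covariance of $\bm\ell_t$.
Since $\Var(g_i)\leq1/4$ and $\psi$ is nonincreasing, Jensen's inequality gives, for $u\geq0$,
\begin{equation}
  \label{eq:psi0}
  \psi(u)\leq\psi(0)=\lambda^{-1}\E\Lambda(-\lambda g)\leq\frac m\lambda+\frac\lambda8=O(\sqrt m).
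\end{equation}

\subsection{Proof of Theorem~\ref{thm:formula}}
\label{sec:proof-formula}

We use four lemmas.
Below, $[y^k]$ stands for $k$ arguments equal to $y$.

\begin{lemma}
  \label{lem:derivatives}
  For $1\leq k\leq6$ and all $x,y,z,y_1,\dots,y_k\in\R^M$,
  \begin{gather}
    |D^k\Lambda(x)[y_1,\dots,y_k]|\leq C\|y_1\|\cdots\|y_{k-1}\|\,\langle p(x),|y_k|\rangle,\label{eq:Dk}\\
    |D^3\Lambda(x)[y^3]|\leq2\|y\|\,D^2\Lambda(x)[y^2],\label{eq:D3}\\
    e^{-2\|z\|}D^2\Lambda(x)[y^2]\leq D^2\Lambda(x+z)[y^2]\leq e^{2\|z\|}D^2\Lambda(x)[y^2].\label{eq:D2}
  \end{gather}
\end{lemma}

\begin{proof}
  Let $I$ have law $p(x)$.
  The derivative in~\eqref{eq:Dk} is the joint cumulant of the $I$-th coordinates of $y_1,\dots,y_k$.
  It is a fixed linear combination of products of joint moments, indexed by the partitions of $\{1,\dots,k\}$, and each product satisfies the bound.
  Inequality~\eqref{eq:D3} compares the third central moment of $y_I$ with its variance.
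  For~\eqref{eq:D2}, use $D^2\Lambda(x)[y^2]=\min_{a}\sum_ip_i(x)(y_i-a)^2$ and $|\log(p_i(x+z)/p_i(x))|\leq2\|z\|$.
\end{proof}

For a smooth $\varphi:\R^M\to\R$, let $|\varphi|_k$ be the supremum of $|D^k\varphi(x)[y_1,\dots,y_k]|$ over all $x$ and all $\|y_j\|\leq1$.
The next lemma is a one-term Edgeworth expansion.
We prove it by comparing $Z_n$ with $Z_{2n}$, which keeps all increments bounded and the constants free of $M$.

\begin{lemma}
  \label{lem:edgeworth}
  Assume that $|\varphi|_k<\infty$ for $1\leq k\leq6$, and let $\chi(x)=\E\,D^3\varphi(x)[\xi_1^3]$.
  For every $n\geq1$,
  \begin{align}
    |\E\varphi(Z_n)-\E\varphi(G)|&\leq C|\varphi|_3/\sqrt n,\label{eq:lindeberg}\\
    \Big|\E\varphi(Z_n)-\E\varphi(G)-\frac{\E\chi(G)}{6\sqrt n}\Big|&\leq C(|\varphi|_4+|\varphi|_6)/n.\label{eq:edgeworth}
  \end{align}
\end{lemma}

\begin{proof}
  Let $\zeta_1,\zeta_2,\dots$ be independent copies of $(\xi_1+\xi_2)/\sqrt2$, independent of $(\xi_s)$.
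  They are centered, satisfy $\|\zeta_s\|\leq3$ and have the covariance of $\xi_1$.
  Their third moments are those of $\xi_1$ times $2^{-1/2}$.
  With $U_j=n^{-1/2}(\sum_{s<j}\zeta_s+\sum_{j<s\leq n}\xi_s)$,
  \begin{equation}
    \label{eq:swap}
    \E\varphi(Z_n)-\E\varphi(Z_{2n})=\sum_{j=1}^n\E\big[\varphi(U_j+\xi_j/\sqrt n)-\varphi(U_j+\zeta_j/\sqrt n)\big].
  \end{equation}
  By a Taylor expansion at $U_j$, each term is $O(|\varphi|_3n^{-3/2})$.
  We sum~\eqref{eq:swap} along $n,2n,4n,\dots$ and obtain~\eqref{eq:lindeberg}.
  Here $\E\varphi(Z_n)\to\E\varphi(G)$ by the central limit theorem, since $\varphi$ is Lipschitz and $(Z_n)$ is bounded in $L^2$.

  Expanding one order further, the $j$-th term of~\eqref{eq:swap} equals
  \begin{equation*}
    \frac{1-2^{-1/2}}{6n^{3/2}}\,\E\chi(U_j)+O(|\varphi|_4n^{-2}).
  \end{equation*}
  The vector $U_j+\xi_j/\sqrt n$ is within $2/\sqrt n$ of $U_j$, and it is obtained from $Z_n$ by $j-1$ of the replacements above.
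  The first part of the proof, applied to $\chi$, thus gives $|\E\chi(U_j)-\E\chi(G)|\leq C(|\chi|_1+|\chi|_3)/\sqrt n$.
  Since $|\chi|_k\leq8|\varphi|_{k+3}$,
  \begin{equation*}
    \E\varphi(Z_n)-\E\varphi(Z_{2n})=\frac{\E\chi(G)}6\Big(\frac1{\sqrt n}-\frac1{\sqrt{2n}}\Big)+O\Big(\frac{|\varphi|_4+|\varphi|_6}n\Big).
  \end{equation*}
  Summing again along $n,2n,4n,\dots$ proves~\eqref{eq:edgeworth}.
\end{proof}

\begin{lemma}
  \label{lem:step}
  For $t\geq1$, we have $0\leq\wt\Phi_t-\Phi_t\leq Cm$.
  For $t\geq2$,
  \begin{equation}
    \label{eq:step}
    r_t=\frac{\Phi_t}t+\delta_t-2(\wt\Phi_t-\wt\Phi_{t-1})+O\big((m/t)^{3/2}\big),
  \end{equation}
  where
  \begin{equation}
    \label{eq:delta}
    \delta_t=-\eta_t^2\int_0^1s(1-s)\,\E\,D^3\Lambda\big(\eta_t(S_{t-1}+sX_t)\big)[X_t^3]\,\di s .
  \end{equation}
  In addition, $|\delta_t|\leq\frac{\eta_t}2(r_t+\Phi_t/t)$ and $r_t\geq\Phi_{t-1}-\Phi_t$.
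\end{lemma}

\begin{proof}
  Let $H_t=\E H(p(\eta_tS_t))$.
  We first treat the change of learning rate.
  The function $f(\theta)=\theta\Lambda(S_t/\theta)$ satisfies $f'(\theta)=H(q)\in[0,m]$ and $f''(\theta)=\theta^{-1}\Var_{I\sim q}(\log q_I)$, where $q=p(S_t/\theta)$.
  The bound on $f'$ gives the first claim.
  Since $\P_{I\sim q}(-\log q_I>m+z)\leq e^{-z}$ for $z\geq0$, we have $0\leq f''(\theta)\leq Cm^2/\theta$.
  As $\theta_{t+1}-\theta_t=\theta_t/(2t)+O(\theta_t/t^2)$, Taylor's formula yields
  \begin{equation}
    \label{eq:rate-change}
    2(\wt\Phi_t-\Phi_t)=\frac{\theta_tH_t}t+O\Big(\frac{m^2\theta_t}{t^2}\Big)=\frac{\theta_tH_t}t+O\big((m/t)^{3/2}\big).
  \end{equation}

  Next, let $h(s)=\langle p(\eta_t(S_{t-1}+sX_t)),X_t\rangle$.
  This function is nondecreasing, and $\Phi_t-\wt\Phi_{t-1}=\E\int_0^1h$.
  By independence, $\E h(0)=-r_t$.
  By exchangeability of $X_1,\dots,X_t$ and~\eqref{eq:entropy},
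  \begin{equation*}
    \E h(1)=\frac1t\,\E\langle p(\eta_tS_t),S_t\rangle=\frac{\Phi_t-\theta_tH_t}t .
  \end{equation*}
  Two integrations by parts give $2\int_0^1h=h(0)+h(1)-\int_0^1s(1-s)h''(s)\,\di s$.
  Taking expectations,
  \begin{equation*}
    2(\Phi_t-\wt\Phi_{t-1})=-r_t+\frac{\Phi_t-\theta_tH_t}t+\delta_t .
  \end{equation*}
  Adding~\eqref{eq:rate-change} proves~\eqref{eq:step}.

  By~\eqref{eq:D3}, $|h''|\leq2\eta_th'$, so that $|\delta_t|\leq\frac{\eta_t}2\E[h(1)-h(0)]\leq\frac{\eta_t}2(r_t+\Phi_t/t)$.
  Finally, $\Phi_t-\Phi_{t-1}\geq\Phi_t-\wt\Phi_{t-1}\geq\E h(0)=-r_t$.
\end{proof}

\begin{lemma}
  \label{lem:tail}
  Let $\Delta>0$.
  Then $\psi$ decays exponentially.
  For every $\eps>0$ there is $A>0$, depending only on $c_0$ and $\eps$, such that $\Reg_\infty-\Reg_T$ and $\Gau_\infty-\Gau_T$ lie in $[0,\eps/(m\Delta)]$ for all $T\geq Am/\Delta^2$.
\end{lemma}

\begin{proof}
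  The inequality $\log(1+x)\leq x$ gives $\psi(u)\leq\lambda^{-1}Me^{\lambda^2/2-\lambda u\Delta}$.
  If $x_1=0$, then $p_i(x)\leq e^{x_i}$.
  By Hoeffding's lemma and the Gaussian moment generating function, $r_t$ (for $t\geq2$) and $-\psi'(\sqrt t)$ (for $t>0$) are therefore at most $\sum_{i\geq2}\Delta_ie^{\lambda^2/2-\lambda\Delta_i\sqrt t/2}$.
  Using $\int_0^\infty e^{-a\sqrt t}\di t=2/a^2$, both tails are at most
  \begin{equation*}
    \sum_{i\geq2}\Delta_i\,e^{\lambda^2/2-\lambda\Delta\sqrt T/4}\int_0^\infty e^{-\lambda\Delta_i\sqrt t/4}\,\di t
    \leq\frac{32}{c_0^2m\Delta}\exp\Big(m\Big(1+\frac{c_0^2}2-\frac{c_0\sqrt A}4\Big)\Big).
  \end{equation*}
  Since $m\geq\log2$, it suffices to take $A$ large.
\end{proof}

We now prove the theorem.
Let $\eps_t=(\Phi_t-\Psi(t))/t+\delta_t$.
We claim that, for $t\geq2$,
\begin{equation}
  \label{eq:cancel}
  |\eps_t|\leq\frac{Cm}t\min\Big\{1,\frac{m^{3/2}}{\sqrt t}\Big\}.
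\end{equation}
By~\eqref{eq:Dk}, the function $\varphi(x)=\Lambda(\lambda(x-\sqrt t\gaps))$ satisfies $|\varphi|_k\leq C\lambda^k$.
Hence~\eqref{eq:lindeberg} and Lemma~\ref{lem:step} give
\begin{equation}
  \label{eq:PhiPsi}
  \Phi_t=\Psi(t)+O(m),\qquad\wt\Phi_t=\Psi(t)+O(m)\qquad(t\geq1).
\end{equation}
Since $|\delta_t|\leq C\eta_t^2$, this proves $|\eps_t|\leq Cm/t$.

For the other half of~\eqref{eq:cancel}, let $\kappa(x)=\E\,D^3\Lambda(x)[\xi_1^3]$ and $\kappa_t=\E\,\kappa(\lambda(G-\sqrt t\gaps))$.
By~\eqref{eq:edgeworth},
\begin{equation}
  \label{eq:plus}
  \frac{\Phi_t-\Psi(t)}t=\frac{\lambda^2\kappa_t}{6t}+O(\lambda^5t^{-3/2}).
\end{equation}
To expand $\delta_t$ we need a rough bound on $r_t$.
By~\eqref{eq:entropy}, $\langle\bm v_t,S_{t-1}\rangle\geq-\theta_tm$.
The coordinates of $Z_{t-1}$ are $1$-sub-Gaussian, so
\begin{equation*}
  (t-1)r_t\leq\sqrt{t-1}\,\E\max_iZ_{i,t-1}+\theta_tm\leq\sqrt{2tm}+\theta_tm,
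\end{equation*}
that is, $r_t=O(\eta_t)$.
Then, uniformly in $s\in[0,1]$,
\begin{align*}
  \E\,D^3\Lambda(\eta_t(S_{t-1}+sX_t))[X_t^3]
  &=\E\,D^3\Lambda(\eta_tS_{t-1})[X_t^3]+O(\eta_t)\\
  &=\E\,\kappa(\eta_tS_{t-1})+O(\eta_t+r_t)\\
  &=\E\,\kappa(\eta_tS_t)+O(\eta_t)\\
  &=\kappa_t+O(\lambda^3/\sqrt t).
\end{align*}
The first and third lines use $|\Lambda|_4\leq C$.
In the second, we expand $X_t=\xi_t-\gaps$, bound each term containing $\gaps$ by $C\langle\bm v_t,\gaps\rangle$ through~\eqref{eq:Dk}, and use the independence of $\xi_t$ and $S_{t-1}$.
The last line is~\eqref{eq:lindeberg}, with $|\kappa|_3\leq C$.
As $\int_0^1s(1-s)\di s=1/6$, we obtain
\begin{equation*}
  \delta_t=-\frac{\lambda^2\kappa_t}{6t}+O(\lambda^5t^{-3/2}).
\end{equation*}
Together with~\eqref{eq:plus}, this proves~\eqref{eq:cancel}.

Let $t_0=\lceil m\rceil$.
For $T\leq t_0$, both $\Reg_T$ and $\Gau_T$ lie in $[0,t_0]$.
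For $T>t_0$, summing~\eqref{eq:step} and using~\eqref{eq:PhiPsi} gives
\begin{equation*}
  \Reg_T-\Reg_{t_0}=\sum_{t=t_0+1}^T\frac{\Psi(t)}t-2\big(\Psi(T)-\Psi(t_0)\big)+\sum_{t=t_0+1}^T\eps_t+O(m).
\end{equation*}
On the other hand, by~\eqref{eq:def},
\begin{equation*}
  \Gau_T-\Gau_{t_0}=\int_{t_0}^T\frac{\Psi(t)}t\,\di t-2\big(\Psi(T)-\Psi(t_0)\big).
\end{equation*}
The function $\Psi(t)/t$ is nonnegative and nonincreasing, so its sum and its integral differ by at most $\Psi(t_0)/t_0=O(1)$, by~\eqref{eq:psi0}.
By~\eqref{eq:cancel}, $\sum_{t_0<t\leq T}|\eps_t|$ is at most $Cm\log(T/t_0)$.
Splitting it at $t=m^3$ shows that it is also at most $Cm\log(2+m)$.
Thus, for all $T\geq1$,
\begin{equation}
  \label{eq:all-T}
  |\Reg_T-\Gau_T|\leq Cm\log\big(2+\min\{m,T/m\}\big).
\end{equation}
This proves the theorem if $1/\Delta\geq m$.
Otherwise, take $A$ from Lemma~\ref{lem:tail} with $\eps=1$, and let $T_*=\lceil Am/\Delta^2\rceil$.
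For $T\leq T_*$, the bound~\eqref{eq:all-T} is at most $Cm\log(2+1/\Delta)$.
After $T_*$, each of $\Reg_T$ and $\Gau_T$ increases by at most $1/(m\Delta)\leq1$.
\qed

\subsection{Proof of Theorem~\ref{thm:order}}
\label{sec:proof-order}

We first evaluate $\Gau_\infty$.
Let $\gamma_1,\dots,\gamma_M$ be independent standard Gumbel variables, independent of $G$.
Recall that $\Var(\gamma_1)=\pi^2/6$ and that $\max_i(x_i+\gamma_i)$ has the law of $\Lambda(x)+\gamma_1$.
Hence, in any dimension,
\begin{equation}
  \label{eq:gumbel}
  \max_i(x_i+\gamma_i-\gamma_1)\ \text{ has mean }\Lambda(x)\text{ and variance at most }2\pi^2/3 .
\end{equation}
Let $Y_i=G_i+(\gamma_i-\gamma_1)/\lambda$ and $V_k=\E[(\max_{i\leq k}Y_i)^2]$.
Then $Y_1=0$ and $\psi(u)=\E\max_i(Y_i-u\Delta_i)$.

\begin{lemma}
  \label{lem:area}
  If $\Delta>0$, then
  \begin{equation}
    \label{eq:area}
    \frac14\sum_{k=2}^M\frac{V_k-V_{k-1}}{\Delta_k}\leq\Gau_\infty\leq\sum_{k=2}^M\frac{V_k-V_{k-1}}{\Delta_k}\leq\frac{V_M}\Delta,
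  \end{equation}
  and $\Gau_\infty=V_M/\Delta$ when $\Delta_2=\dots=\Delta_M$.
  Moreover, $\Gau_\infty\asymp\Gamma$.
\end{lemma}

\begin{proof}
  Fix $Y$ and let $a_k=\max_{i\leq k}Y_i$.
  Since the gaps are sorted, $\max_i(Y_i-u\Delta_i)=\max_k(a_k-u\Delta_k)$ for $u\geq0$.
  Integrating over level sets,
  \begin{equation*}
    B:=\int_0^\infty\max_i(Y_i-u\Delta_i)\,\di u=\int_0^\infty\max_{k\geq2}\frac{(a_k-y)_+}{\Delta_k}\,\di y .
  \end{equation*}
  Let $q$ be equal to $1/\Delta_k$ on $(a_{k-1},a_k]$ and to $0$ on $(a_M,\infty)$.
  The last integrand is at most $\int_y^\infty q$, because $q\geq1/\Delta_k$ on $(0,a_k]$.
  It is at least $y\,q(2y)$, as one sees by taking the index $k$ with $2y\in(a_{k-1},a_k]$, if there is one.
  Therefore
  \begin{equation*}
    \frac14\int_0^\infty zq(z)\,\di z\leq B\leq\int_0^\infty zq(z)\,\di z=\frac12\sum_{k=2}^M\frac{a_k^2-a_{k-1}^2}{\Delta_k}.
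  \end{equation*}
  If $\Delta_2=\dots=\Delta_M$, then $B=a_M^2/(2\Delta)$.
  Since $\Gau_\infty=2\E B$, the first two claims follow.

  Let $b_k=\E[(\max_{i\leq k}(\gamma_i-\gamma_1))^2]$.
  By~\eqref{eq:gumbel}, $b_k\asymp\log^2k\asymp\sum_{j=2}^k(\log j)/j$ for $k\geq2$.
  The function $y\mapsto(\max_{i\leq k}y_i)_+^2$ is convex, so Jensen's inequality, conditionally on $G$ or on $\gamma$, gives $V_k\geq\max\{w_k,b_k/\lambda^2\}$.
  Also, $V_k\leq2w_k+2b_k/\lambda^2$.
  Hence
  \begin{equation*}
    V_k\asymp V_k':=w_k+\frac1m\sum_{j=2}^k\frac{\log j}j .
  \end{equation*}
  With $1/\Delta_{M+1}=0$, the sum in~\eqref{eq:area} equals $\sum_{k\geq2}V_k(1/\Delta_k-1/\Delta_{k+1})$, whose coefficients are nonnegative.
  The same expression with $V'_k$ in place of $V_k$ equals $\Gamma$.
\end{proof}

We also need a multiplicative version of~\eqref{eq:PhiPsi}.

\begin{lemma}
  \label{lem:mult}
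  If $t\geq3600\lambda^2$, then $\frac12\psi(2\sqrt t)\leq\Phi_t/\sqrt t\leq2\psi(\sqrt t/2)$.
\end{lemma}

\begin{proof}
  If $U$ is centered and $\|U\|\leq\rho$, then by Taylor's formula and~\eqref{eq:D2},
  \begin{equation*}
    \tfrac12e^{-2\rho}\,\E D^2\Lambda(x)[U^2]\leq\E\Lambda(x+U)-\Lambda(x)\leq\tfrac12e^{2\rho}\,\E D^2\Lambda(x)[U^2].
  \end{equation*}
  Let $a,b\in(0,2]$, and let $\zeta_1$ be as in the proof of Lemma~\ref{lem:edgeworth}.
  The vectors $U=a\lambda\xi_1/\sqrt n$ and $U'=b\lambda\zeta_1/\sqrt n$ are bounded by $\rho_n=6\lambda/\sqrt n$, and their covariances are in the ratio $a^2/b^2$.
  So $\E\Lambda(x+U)\leq\E\Lambda(x+U')$ for all $x$ if $b=ae^{2\rho_n}$.
  Replacing the $n$ summands one at a time, as in~\eqref{eq:swap}, gives
  \begin{equation*}
    \E\Lambda(x+a\lambda Z_n)\leq\E\Lambda(x+b\lambda Z_{2n}).
  \end{equation*}
  The reverse inequality holds if $b=ae^{-2\rho_n}$.

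  We iterate along $n=t,2t,4t,\dots$, starting from $a=1$.
  Since $\sum_{j\geq0}2\rho_{2^jt}\leq41\lambda/\sqrt t<\log2$, the scale factors stay in $[\frac12,2]$ and converge.
  The function $a\mapsto\E\Lambda(x+a\lambda G)$ is even and convex, hence nondecreasing on $[0,\infty)$.
  Passing to the limit as in Lemma~\ref{lem:edgeworth}, we get
  \begin{equation*}
    \E\Lambda(x+\lambda G/2)\leq\E\Lambda(x+\lambda Z_t)\leq\E\Lambda(x+2\lambda G).
  \end{equation*}
  It remains to take $x=-\lambda\sqrt t\gaps$ and to use $\Lambda(2y)\leq2\Lambda(y)$ on both sides.
\end{proof}

Let $t_1=\lceil3600\lambda^2\rceil$ and $Q=\sum_{t>t_1}\Phi_t/t$.
By Lemma~\ref{lem:mult}, the monotonicity of $\psi$ and~\eqref{eq:psi0},
\begin{equation*}
  \frac{\Gau_\infty}4-Cm\leq\int_{t_1+1}^\infty\frac{\psi(2\sqrt t)}{2\sqrt t}\,\di t\leq Q\leq\int_0^\infty\frac{2\psi(\sqrt t/2)}{\sqrt t}\,\di t=4\Gau_\infty .
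\end{equation*}
Now sum~\eqref{eq:step} over $t_1<t\leq T$ and let $T\to\infty$.
The boundary terms are $O(m)$ by~\eqref{eq:PhiPsi}, since $\Psi(t_1)=O(m)$ and $\Psi(T)\to0$.
We also have $\Reg_{t_1}=O(m)$, and Lemma~\ref{lem:step} gives $|\delta_t|\leq(r_t+\Phi_t/t)/120$ for $t>t_1$.
As $\Reg_\infty$ is finite by Lemma~\ref{lem:tail},
\begin{equation*}
  |\Reg_\infty-Q|\leq\frac{\Reg_\infty+Q}{120}+Cm .
\end{equation*}
The last two displays show that $\Reg_\infty+m\asymp\Gau_\infty+m$.

To remove the terms $m$, we check that $\Gau_\infty$ and $\Reg_\infty$ are at least $m/C$.
For $\Gau_\infty$, this follows from Lemma~\ref{lem:area} and $\Gamma\geq m^{-1}\sum_{k=2}^M(\log k)/k$.
For $\Reg_\infty$, note that $\Phi_t\to0$ by Lemmas~\ref{lem:tail} and~\ref{lem:mult}.
Summing $r_t\geq\Phi_{t-1}-\Phi_t$ and using $\|S_n\|\leq n$, we get for every $n\geq1$
\begin{equation*}
  \Reg_\infty\geq\Phi_n\geq\frac{\sqrt n}\lambda\log\big(1+(M-1)e^{-\lambda\sqrt n}\big).
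\end{equation*}
Take $n=\lceil m/(16c_0^2)\rceil$.
If $m\geq16c_0^2$, then $\lambda\sqrt n\leq m/2$, and the right-hand side is at least $m/(8c_0^2)$.
Otherwise $M$ ranges over a finite set determined by $c_0$, and the right-hand side is positive and depends only on $M$ and $c_0$.

Thus $\Reg_\infty\asymp\Gau_\infty\asymp\Gamma$.
The upper bound on $\Reg_T$ follows from $\Reg_T\leq\Reg_\infty$.
The lower bound follows from Lemma~\ref{lem:tail} with a small enough $\eps$, since $\Gamma\geq(\log2)/(2m\Delta)$.
\qed

\subsection{Proof of Corollaries~\ref{cor:constant} and~\ref{cor:compare}}
\label{sec:proof-cor}

\begin{proof}[Proof of Corollary~\ref{cor:constant}]
  Here $\lambda^2=4m$.
  Let $F=\lambda^{-1}\Lambda(\lambda G)$.
  By~\eqref{eq:psi0}, $0\leq\E F\leq\frac34\sqrt m$.
  The gradient of $F$ with respect to $G$ is a probability vector, so the Gaussian Poincar\'e inequality gives $\Var(F)\leq\max_i\Var(G_i)\leq1$.
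  Applying~\eqref{eq:gumbel} conditionally on $G$,
  \begin{equation*}
    (\E F)^2\leq V_M\leq\E[F^2]+\frac{2\pi^2}{3\lambda^2}\leq\frac9{16}m+4 .
  \end{equation*}
  The upper bound follows from Theorem~\ref{thm:formula} and $\Gau_T\leq\Gau_\infty\leq V_M/\Delta$.

  For the lower bound, take the independent Bernoulli instance of Example~\ref{ex:three} with $K=M-1$ and any $\Delta\leq\frac12$.
  Then $\Gau_\infty=V_M/\Delta$, and $G_2,\dots,G_M$ are independent with variance $1/4$ (this is Derrida's random energy model).
  The sum $W=\sum_{i\geq2}e^{\lambda G_i}$ satisfies
  \begin{equation*}
    \E W=(M-1)\sqrt M,\qquad\E[W^2]\leq(\E W)^2+(M-1)M^2\leq3(\E W)^2 .
  \end{equation*}
  By the Paley--Zygmund inequality, $W\geq\E W/2\geq M^{3/2}/4$ with probability at least $1/12$.
  On this event, $F\geq\frac34\sqrt m-1$.
  Since $\Var(F)\leq1/4$, Chebyshev's inequality forces $\E F\geq\frac34\sqrt m-3$.
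  Hence $V_M\geq\frac9{16}m-\frac92\sqrt m$.
  The error in Theorem~\ref{thm:formula} is $o(m/\Delta)$ as $\Delta\to0$, uniformly in $M$ and $T$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compare}]
  We use the Sudakov--Fernique inequality in the following form \citep{chatterjee2005b}: if $U$ and $U'$ are Gaussian vectors with the same mean and $\Var(U_i-U_j)\leq\Var(U'_i-U'_j)$ for all $i,j$, then $\E\max_iU_i\leq\E\max_iU_i'$.
  Applied conditionally on the Gumbel variables, it shows that $\psi(u)=\E\max_i(Y_i-u\Delta_i)$ does not decrease when the first covariance is replaced by the second.
  Nor does $\psi(u)$ decrease when $\lambda$ is lowered, since $\theta\mapsto\theta\Lambda(x/\theta)$ is nondecreasing.
  Thus $\Gau_\infty\leq\Gau'_\infty$, and we apply Theorem~\ref{thm:formula} to both instances.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
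\label{sec:proof-sharp}

Again $\lambda^2=4m$, and $M$ is assumed large throughout.
Let $\beta$ equal $1/6$ with probability $1/3$ and $-1/12$ otherwise.
This variable is centered, with variance $\nu=1/72$ and a positive third moment.
Hence there are numerical constants $\alpha\in(0,\frac14)$ and $\bar\eta\in(0,1]$ such that $\omega(\eta)=\log\E e^{\eta\beta}$ satisfies
\begin{equation}
  \label{eq:skew}
  \omega(\eta)\geq\nu\eta^2/2+2\alpha\eta^3\qquad(0\leq\eta\leq\bar\eta).
\end{equation}
By Hoeffding's lemma, we also have $0\leq\omega(\eta)\leq\eta^2/128$ for all $\eta$.

\paragraph{The instance.}

Let $T=\lceil\lambda^4\rceil$, $n=\lceil\sqrt M\rceil$, $N=ne^{\nu\lambda^2/2}=nM^{1/36}$ and $J=\lfloor\log_4\lambda\rfloor$.
For $1\leq j\leq J$, set
\begin{equation*}
  u_j=4^j\lambda\leq\lambda^2,\qquad s_j=\frac{\alpha\lambda^3}{u_j}\in[\alpha\lambda,\alpha m],\qquad d_j=\frac{\alpha\lambda^2}{2u_j^2}.
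\end{equation*}
Block $0$ consists of $n$ experts whose losses are independent copies of $\frac12-\beta$.
For $1\leq j\leq J$, block $j$ consists of $\lceil Ne^{s_j}\rceil$ experts with constant loss $\frac12+d_j$.
These blocks use at most $n+2JNM^\alpha<M$ experts.
The remaining experts have constant loss $1$.

For $u\geq0$ and $j\geq1$, let $B_j(u)=\lceil Ne^{s_j}\rceil e^{-\lambda ud_j}$.
Then
\begin{equation}
  \label{eq:block}
  Ne^{s_j(1-u/(2u_j))}\leq B_j(u)\leq2Ne^{s_j(1-u/(2u_j))}\leq2Ne^{\alpha\lambda^3/(2u)},
\end{equation}
where the last step, for $u>0$, uses $x(1-x/2)\leq\frac12$ with $x=u/u_j$.

\paragraph{Lower bound on $\Gau_T$.}

The quantity $-\psi'(u)$ is the expected gap under weights proportional to $e^{-\lambda g_i-\lambda u\Delta_i}$.
Before normalization, block $0$ has expected weight $N$, and block $j\geq1$ has weight $B_j(u)$.
Let $u\in[u_j/2,u_j]$, so that $B_j(u)\geq Ne^{s_j/2}$.
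The experts with gap smaller than $d_j$ are those of block $0$ and of the blocks $k>j$.
Their expected total weight is at most $N(1+2Je^{s_j/4})\leq Ne^{s_j/2}$, because $s_j\geq\alpha\lambda$.
By convexity of $x\mapsto B_j(u)/(B_j(u)+x)$, the experts with gap at least $d_j$ receive expected normalized weight at least $\frac12$.
So $-\psi'(u)\geq d_j/2$.
The intervals $[u_j^2/4,u_j^2]$ are disjoint and contained in $[0,T]$, whence
\begin{equation*}
  \Gau_T\geq\sum_{j=1}^J\frac{3u_j^2}4\cdot\frac{d_j}2=\frac{3\alpha}{16}\lambda^2J\geq\frac{m\log m}C .
\end{equation*}

\paragraph{Upper bound on $\Reg_T$.}

Consider round $t+1$, where $2\lambda^2/\bar\eta^2\leq t<T$.
Let $\eta=\eta_{t+1}\leq\bar\eta$ and $u=t/\sqrt{t+1}\in[\lambda,\lambda^2]$.
Then $\eta t=\lambda u$, $t\eta^2\geq\lambda^2-1$ and $t\eta^3\geq\lambda^3/(2u)$.
Give expert $i$ the unnormalized weight $e^{-\eta(L_{i,t}-t/2)}$.
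Block $j\geq1$ has weight $B_j(u)$, and the experts with loss $1$ have total weight at most $Me^{-\lambda^2/2}=1/M$.
By~\eqref{eq:skew} and the upper bound on $\omega$, the weight $W$ of block $0$ satisfies
\begin{equation*}
  \E W=ne^{t\omega(\eta)}\geq\frac N2e^{\alpha\lambda^3/u},
  \qquad
  \frac{\Var(W)}{(\E W)^2}\leq\frac{e^{t\omega(2\eta)}}n\leq\frac{e^{\lambda^2/32}}n\leq M^{-3/8}.
\end{equation*}
By Chebyshev's inequality, $W\geq\frac N4e^{\alpha\lambda^3/u}$ with probability at least $1-4M^{-3/8}$.
The experts of block $0$ have gap zero, so~\eqref{eq:block} and $u\leq\lambda^2$ give
\begin{equation*}
  r_{t+1}\leq4M^{-3/8}+8Je^{-\alpha\lambda/2}+\frac4M\leq\frac1T .
\end{equation*}
Bounding each earlier round by $1$, we conclude that $\Reg_T\leq2\lambda^2/\bar\eta^2+2\leq Cm$.
\qed

\end{document}
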